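\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\gp}{\bar\gamma_{\rm p}}

\begin{document}
\title{Detection of Signals in Colored Gaussian Noise: The Exact High Dimensional SNR Wall Under Bounded Coloring and Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the weakest signal that can be detected in colored complex Gaussian noise whose covariance is known only through two bounds. The detector receives $p$ samples of dimension $m$, which may contain a non-random signal of fixed rank and unknown waveform, and $n$ noise-only samples. The noise covariance has its eigenvalues in $[1,K]$, and the covariance of the noise-only samples lies between $1/\rho$ and $1$ times it. As $m/p\to c_1\in(0,\infty)$ and $m/n\to c_2\in(0,\infty)$, we obtain the minimax signal-to-noise ratio (SNR) threshold in closed form. Above it, a diagonally loaded largest root test has vanishing worst-case error probabilities. Below it, no detector does. If $K>1$ and $\rho>1$, the threshold is a \emph{wall}: below it, no detector is asymptotically better than random guessing in the worst case. For $c_1,c_2<1$, the usual leading eigenvalue test for non-central $F$-matrices falls strictly short of the threshold, unless $\rho=1$ and $K$ is at least an explicit critical value.
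\end{abstract}

\section{Introduction}
A standard way to detect a signal in noise of unknown color is to whiten the sample covariance $\hR$ of $p$ observations by the sample covariance $\hS$ of $n$ noise-only observations. One then thresholds the leading eigenvalue of the $F$-matrix $\hS^{-1}\hR$, which is Roy's largest root test \cite{NS,JN}. Dharmawansa, Atapattu, Evans, and Sithamparanathan \cite{source} derived the exact receiver operating characteristic (ROC) of this test for a non-random signal. They also considered the limit $m/p\to c_1<1$, $m/n\to c_2<1$, where $m$ is the dimension. Building on \cite{DJO}, they found that the test is reliable when the whitened signal-to-noise ratio (SNR) exceeds
\begin{equation}\label{gp}
\gp=\frac{c_2+r}{1-c_2},\qquad r=\sqrt{c_1+c_2-c_1c_2},
\end{equation}
and powerless below this value. Since $\gp$ diverges as $n$ approaches $m$, it is natural to ask how much better another detector could do.

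The answer depends on what is known about the noise. The $F$-matrix model assumes nothing about the noise covariance, yet it assumes that the noise-only samples share this covariance exactly. In practice, the noise floor and dynamic range are often known \cite{aubry}, and diagonal loading is routinely applied \cite{carlson}. The noise-only samples, on the other hand, are collected elsewhere and are somewhat mismatched \cite{richmond}. We describe these two features by a dynamic range $K\ge1$ and a mismatch factor $\rho\ge1$.

Several boundary cases have been studied. For known white noise, the threshold is the phase transition $\sqrt{c_1}$ of \cite{BBP}. Below it, reliable detection is impossible but nontrivial power remains \cite{OMH,PWBM}; see \cite{dobriban} for linear spectral tests under correlated noise. For real $F$-matrices without mismatch, the power envelope of eigenvalue-based tests below $\gp$ is given in \cite{JO}. The diagonally loaded largest root is analyzed in \cite{Li}, where the loading is optimized within that family of tests. Noise uncertainty is known to create SNR walls in fixed dimension \cite{TS}, including for particular eigenvalue detectors \cite{bollig}. To our knowledge, the high dimensional limit over all detectors has not been found as a function of $K$ and $\rho$.

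In this paper we find that limit for complex Gaussian noise, signals of fixed rank and unknown waveform, and all $c_1,c_2\in(0,\infty)$. The minimax threshold $\gamma_*$ is given by
\begin{equation}\label{main}
1+\gamma_*=\min\{K,\rho\}\,\Psi(\kappa),\qquad
\Psi(\kappa)=\kappa+\sqrt{c_1\left(\kappa^2-\frac{(\kappa-1)^2}{c_2}\right)},
\end{equation}
where
\begin{equation}\label{kappa}
\kappa=\min\big\{\max\{K/\rho,1\},K_*\big\},\qquad
K_*=\begin{cases}\gp/r,& c_2<1,\\ \infty,& c_2\ge1.\end{cases}
\end{equation}
There are thus three regimes. For $K\le\rho$, the noise-only samples can be discarded. For $1<K/\rho<K_*$, a loaded $F$-matrix attains the threshold. For $K/\rho\ge K_*$, the bound $K$ no longer helps, and $1+\gamma_*=\rho(1+\gp)$. The threshold is finite even for $n<m$, where the $F$-matrix does not exist.

We also show that the transition is all-or-nothing as soon as $K>1$ and $\rho>1$. The least worst-case sum of the two error probabilities then tends to $0$ above $\gamma_*$ and to $1$ below it. In particular, the power against weak signals that is available with exactly matched samples does not survive any fixed amount of mismatch. The least favorable noise is nearly white, with one notch in the direction of the signal and finitely many tiny spikes that mask the remaining evidence.

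{\it Notation}: The Hermitian transpose is $(\cdot)^\dagger$, the positive semi-definite order is $\preceq$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator (or Euclidean) and Frobenius norms. We write $\CN_m$ for the circular complex Gaussian law, $\mathcal Q$ for the standard normal tail, and $d_{\rm TV}$ for total variation distance. Positive constants $c,C$ may change from line to line. Neither they nor the $o(1)$ terms depend on the unknown covariances or signal.

\section{Detection Problem Formulation}
The detector observes the independent vectors
\begin{equation}\label{model}
x_i\sim\CN_m(As_i,\Sigma),\quad i=1,\ldots,p,\qquad
y_j\sim\CN_m(0,\Sigma_s),\quad j=1,\ldots,n,
\end{equation}
where $A\in\mathbb C^{m\times k}$ and $s_i\in\mathbb C^k$ are unknown and non-random, and $k\ge1$ is fixed. About the covariances, it knows only that
\begin{equation}\label{class}
I\preceq\Sigma\preceq KI,\qquad \rho^{-1}\Sigma\preceq\Sigma_s\preceq\Sigma,
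\end{equation}
for fixed $K,\rho\in[1,\infty)$. The matrices $\Sigma$ and $\Sigma_s$ need not commute. Put $\hR=p^{-1}\sum_ix_ix_i^\dagger$ and $\hS=n^{-1}\sum_jy_jy_j^\dagger$, and define the SNR by
\[
\bar\gamma=\lambda_{\max}\Big(\frac1p\sum_{i=1}^p\Sigma^{-1/2}As_is_i^\dagger A^\dagger\Sigma^{-1/2}\Big).
\]
For a given $\gamma>0$, we test $\mathcal H_0:\bar\gamma=0$ against $\mathcal H_1:\bar\gamma\ge\gamma$. With $P_F$ and $P_D$ denoting the false alarm and detection probabilities, the minimax risk is
\[
\mathcal R_m(\gamma)=\inf\Big\{\sup_{\mathcal H_0}P_F+\sup_{\mathcal H_1}(1-P_D)\Big\}.
\]
The infimum is over all detectors, possibly randomized, and the suprema include all covariances obeying \eqref{class}. Throughout, $m/p\to c_1\in(0,\infty)$ and $m/n\to c_2\in(0,\infty)$.

\begin{rk}
Known bounds $\Sigma_0\preceq\Sigma\preceq K\Sigma_0$ and $\rho_1\Sigma\preceq\Sigma_s\preceq\rho_2\Sigma$ reduce to \eqref{class}, with $\rho=\rho_2/\rho_1$, by pre-whitening and rescaling.
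\end{rk}

\begin{rk}
The model of \cite{source} has $s_i\equiv s$ and $\rho=1$. Our detector covers that signal model as a special case. Our lower bound covers it for every detector based on $(\hR,\hS)$, because it uses rank-one signals, for which the law of $\hR$ depends on the waveform only through its energy. It does not cover coherent detectors that exploit a known waveform.
\end{rk}

For later use, we record some properties of \eqref{main}. Define
\begin{equation}\label{ab}
b=\frac{1-1/\kappa}{c_2},\qquad a=\sqrt{\frac{1-c_2b^2}{c_1}},\qquad\text{so that}\qquad c_1a^2+c_2b^2=1,\quad \Psi(\kappa)=\kappa(1+c_1a).
\end{equation}
As $\kappa$ grows, $b$ increases and $a$ decreases. If $c_2\ge1$, then $b<1/c_2\le1$. If $c_2<1$, then at $\kappa=K_*$ we have $b=(1+r)/(c_2+r)$ and $a=(1-c_2)/(c_2+r)$. In all cases, therefore, $a>0$ and $1+a-b\ge0$, with equality only at $\kappa=K_*$. Direct calculation gives
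\[
\Psi'(\kappa)=(1+a-b)/a,\qquad a\Psi(\kappa)=\kappa(1+a-b)+b.
\]
Hence $\Psi$ increases strictly on $[1,K_*)$, and $\Psi(K_*)=1+\gp$ when $c_2<1$. By \eqref{kappa}, either $\kappa\min\{K,\rho\}=K$ or $1+a-b=0$. Likewise, either $\min\{K,\rho\}=\rho$ or $b=0$. It follows that
\begin{equation}\label{dual}
a(1+\gamma_*)=K(1+a-b)+\rho b.
\end{equation}

\section{Lower Bound for All Detectors}
We first compare randomly oriented finite rank perturbations of white noise, and then use them to hide the signal. The comparison is a two-sample counterpart of the multi-spike limit in \cite{OMH}. It uses a truncated second moment, as in \cite{PWBM}, and the second moment matching argument of \cite{janson,BM}.

\subsection{Distance Between Spiked Mixtures}
Fix $h_1>0$ and $h_2\in(-1,1)$ such that
\begin{equation}\label{delta}
\delta=\sqrt{h_1^2/c_1+h_2^2/c_2}<1.
\end{equation}
Let $\Theta$ be a diagonal matrix of fixed size $q\ge0$ with diagonal entries in $(0,1]$. Draw a uniformly distributed $U\in\mathbb C^{m\times q}$ with orthonormal columns, and then draw independent samples
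\[
x_i\sim\CN_m(0,I+h_1U\Theta U^\dagger),\qquad y_j\sim\CN_m(0,I+h_2U\Theta U^\dagger).
\]
Let $P_\Theta$ be the resulting law of the data. For $q=0$ it is the white noise law $P_0$. With independent real standard normals $g=(g_1,g_2,\ldots)$, define
\[
\phi(\Theta)=\Big(\frac{\delta^j\tr\Theta^j}{\sqrt j}\Big)_{j\ge1}\in\ell^2,\qquad
L^\infty_\Theta(z)=\exp\sum_{j\ge1}\Big(\phi_j(z\Theta)g_j-\tfrac12\phi_j(z\Theta)^2\Big).
\]

\subsubsection{Asymptotically Gaussian statistics}
Let $L_\Theta(z)=dP_{z\Theta}/dP_0$, continued analytically to small complex $z$. Its $j$th Taylor coefficient $L_{\Theta,j}$ is a real polynomial of degree at most $2j$ in the real and imaginary parts of the data.

Take $\Theta_1,\ldots,\Theta_N$ with independent frames $U_1,\ldots,U_N$. Put $D=\diag(z_1\Theta_1,\ldots,z_N\Theta_N)$, and let $I+O$ be the Gram matrix of the columns of $[U_1\cdots U_N]$. The diagonal blocks of $O$ vanish, so $\tr(DO)=0$. For one white sample and given frames, the expected product of the $N$ likelihood ratios is a Gaussian integral. With $h=h_1$ or $h_2$, it equals
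\[
\det(I+hD)^{-1}\det\big(I-hD(I+hD)^{-1}(I+O)\big)^{-1}=\det(I-hDO)^{-1}.
\]
Consequently, for $|z_i|\le z_0$, with $z_0$ small and independent of $m$,
\begin{equation}\label{replica}
\E_0\prod_{i=1}^NL_{\Theta_i}(z_i)=\E\big[\det(I-h_1DO)^{-p}\det(I-h_2DO)^{-n}\big].
\end{equation}
The logarithm of the integrand is $\frac12(ph_1^2+nh_2^2)\tr\big((DO)^2\big)$, up to an error of at most $Cm\|O\|_F^3$. Its modulus is at most $Cz_0^2m\|O\|_F^2$. The entries of $\sqrt m\,O$ above the diagonal blocks converge to independent standard complex normals, and their squared moduli have uniformly exponential tails. For small $z_0$ the integrand is thus uniformly integrable, and \eqref{replica} converges boundedly to
\[
\prod_{i<i'}\ \prod_{\theta\in\Theta_i,\ \theta'\in\Theta_{i'}}\big(1-\delta^2z_iz_{i'}\theta\theta'\big)^{-1}=\E\prod_{i=1}^NL^\infty_{\Theta_i}(z_i),
\]
where $\theta,\theta'$ run over diagonal entries. By Cauchy's formula, every mixed $P_0$-moment of the coefficients $L_{\Theta,j}$ converges to the corresponding moment of the coefficients $L^\infty_{\Theta,j}$.

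Now take the scalar $\Theta=1$. The $j$th coefficient of $\log L_1^\infty(z)$ is $\delta^jg_j/\sqrt j$ plus a constant, so $g_j$ is a polynomial in $L^\infty_{1,1},\ldots,L^\infty_{1,j}$. Let the statistic $\xi_j$ be the same polynomial in $L_{1,1},\ldots,L_{1,j}$. For any polynomial $F$ in finitely many variables, both $\E_{z\Theta}F(\xi)$ and $\E F(g+\phi(z\Theta))$ are polynomials in $z$. Their degrees are at most some $j_0$ independent of $m$. Therefore,
\[
\E_\Theta F(\xi)=\sum_{j\le j_0}\E_0[L_{\Theta,j}F(\xi)]\longrightarrow\sum_{j\le j_0}\E[L^\infty_{\Theta,j}F(g)]=\E F(g+\phi(\Theta)).
\]
Gaussian laws are determined by their moments. Hence, in the sense of finite dimensional distributions,
\begin{equation}\label{clt}
\xi\Rightarrow g+\phi(\Theta)\quad\text{under }P_\Theta.
\end{equation}

\subsubsection{A matching second moment}
Under $P_\Theta$, the matrix $[x_1\cdots x_p]$ is white noise plus $\sqrt{h_1}\,U\Theta^{1/2}G^\dagger$, where $G$ is a $p\times q$ standard complex Gaussian matrix. Restrict the mixture to the event $G^\dagger G\preceq(p+p^{3/4})I$, whose probability tends to one. Let $\widetilde L_\Theta$ be the $P_0$-density of the resulting sub-probability measure. Then $\E_0|\widetilde L_\Theta-dP_\Theta/dP_0|\to0$.

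To compute $\E_0\widetilde L_\Theta^2$, take independent copies $(U,G)$ and $(U',G')$. Put $W=U^\dagger U'$ and $\Gamma=\Theta^{1/2}W\Theta^{1/2}$. The samples $x_i$ contribute $\exp\big(2h_1\operatorname{Re}\tr(G\Gamma G'^\dagger)\big)$. Integrating over an unrestricted $G'$ gives $\exp(h_1^2\|G\Gamma\|_F^2)$. The samples $y_j$ contribute $\det(I-h_2^2\Gamma\Gamma^\dagger)^{-n}$ by the Gaussian integral above, which converges since $|h_2|<1$. Thus
\begin{equation}\label{second}
\E_0\widetilde L_\Theta^2\le\E\Big[e^{(p+p^{3/4})h_1^2\|\Gamma\|_F^2}\det(I-h_2^2\Gamma\Gamma^\dagger)^{-n}\Big].
\end{equation}
The singular values of $\Gamma$ do not exceed those of $W$. Moreover, $x\le-\log(1-x)$ and $-\log(1-h_2^2x)\le-h_2^2\log(1-x)$ on $[0,1)$. The integrand is therefore at most $\det(I-WW^\dagger)^{-m(\delta^2+o(1))}$.

As a corner of a Haar unitary matrix, $W$ has density proportional to $\det(I-WW^\dagger)^{m-2q}$ on $\|W\|<1$. Also, $\int\det(I-WW^\dagger)^s\,dW$ is of exact order $s^{-q^2}$ as $s\to\infty$. Since $\delta<1$, the integrand of \eqref{second} has a bounded moment of some order greater than one. Passing to the Gaussian limit of $\sqrt m\,W$, we obtain
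\begin{equation}\label{secondlim}
\limsup\E_0\widetilde L_\Theta^2\le\prod_{\theta,\theta'\in\Theta}(1-\delta^2\theta\theta')^{-1}=e^{\|\phi(\Theta)\|^2}=\E L_\Theta^\infty(1)^2.
\end{equation}

Let $F$ now be bounded, continuous, and dependent on finitely many coordinates. Expanding the square and using \eqref{clt} and \eqref{secondlim} yields
\[
\limsup\E_0\big(\widetilde L_\Theta-F(\xi)\big)^2\le\E\big(L^\infty_\Theta(1)-F(g)\big)^2.
\]
The right side can be made arbitrarily small by the choice of $F$. Choose such functions $F$ and $F'$ for two matrices $\Theta$ and $\Theta'$. Since $\E_0|F(\xi)-F'(\xi)|\to\E|F(g)-F'(g)|$, the triangle inequality gives
\[
\limsup\E_0|\widetilde L_\Theta-\widetilde L_{\Theta'}|\le\E|L^\infty_\Theta(1)-L^\infty_{\Theta'}(1)|.
\]
The last quantity is twice the total variation distance between two Gaussian shifts. This proves the following lemma.

\begin{lem}\label{tv}
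Let $h_1>0$, $|h_2|<1$, and $\delta<1$. For any fixed $\Theta,\Theta'$ as above,
\[
\limsup d_{\rm TV}(P_\Theta,P_{\Theta'})\le1-2\mathcal Q\big(\|\phi(\Theta)-\phi(\Theta')\|/2\big).
\]
\end{lem}

\subsection{Least Favorable Noise}
Commuting covariances satisfy \eqref{class} exactly when their pairs of eigenvalues lie in the convex set
\[
\mathcal U=\{(v_1,v_2):1\le v_1\le K,\ v_1/\rho\le v_2\le v_1\}.
\]
Let $0<\gamma<\gamma'<\gamma_*$. Choose the background powers $(v_1,v_2)=(\kappa\min\{K,\rho\},\kappa)\in\mathcal U$, and put
\begin{equation}\label{h}
h_1=\frac{1+\gamma'}{v_1}-1,\qquad h_2=\frac1{v_2}-1.
\end{equation}
At $\gamma'=\gamma_*$ we would have $h_1=c_1a$, $h_2=-c_2b$, and $\delta=1$, by \eqref{ab}. For $\gamma'$ slightly below $\gamma_*$, the conditions of Lemma \ref{tv} therefore hold. Multiply the $x_i$ by $\sqrt{v_1}$ and the $y_j$ by $\sqrt{v_2}$ in every $P_\Theta$, which preserves total variation distances.

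The law $P_0$ now belongs to $\mathcal H_0$. Under $P_1$ (the scalar $\Theta=1$), the two powers along a random unit vector $u$ are $(1+\gamma',1)$. We may regard this as noise with powers $(1,1)\in\mathcal U$ along $u$, plus the signal $us_i$ with independent $s_i\sim\CN_1(0,\gamma')$. Its SNR is $p^{-1}\sum_i|s_i|^2$, which exceeds $\gamma$ with probability tending to one. So $P_1$ is within $o(1)$ of a mixture over $\mathcal H_1$. Lemma \ref{tv} then gives
\[
\liminf\mathcal R_m(\gamma)\ge1-\limsup d_{\rm TV}(P_0,P_1)\ge2\mathcal Q(\|\phi(1)\|/2)>0.
\]

Suppose next that $K>1$ and $\rho>1$, so that $\mathcal U$ has a nonempty interior. Move $(v_1,v_2)$ slightly into the interior and redefine $h_1,h_2$ by \eqref{h}, keeping the conditions of Lemma \ref{tv}. There is then $\theta_0\in(0,1)$ such that
\[
\big(v_1(1+h_1\theta),\,v_2(1+h_2\theta)\big)\in\mathcal U\qquad\text{for }0<\theta<\theta_0.
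\]
Let $\Theta$ and $\Theta'$ have all their diagonal entries in $(0,\theta_0)$. Then $P_\Theta$ is a mixture over $\mathcal H_0$, while $P_{\diag(1,\Theta')}$ is within $o(1)$ of a mixture over $\mathcal H_1$.

These tiny spikes can imitate the large one. Let $\mathcal G$ be the closure in $\ell^2$ of the additive group generated by $\{\phi(\theta):0<\theta<\theta_0\}$. For each such $\theta$ and each real $x$,
\[
x\,\frac{d\phi}{d\theta}(\theta)=\lim_{N\to\infty}N\big(\phi(\theta+x/N)-\phi(\theta)\big)\in\mathcal G.
\]
Thus $\mathcal G$ contains the closed linear span of these derivatives. If $e\in\ell^2$ is orthogonal to all of them, then the power series $\sum_je_j\sqrt j\,\delta^j\theta^{j-1}$ vanishes on an interval, and so $e=0$. Hence $\mathcal G=\ell^2$.

In particular, for every $\varepsilon>0$ there are fixed finite $\Theta,\Theta'$ of this kind with $\|\phi(\Theta)-\phi(\Theta')-\phi(1)\|<\varepsilon$. Since $\phi(\diag(1,\Theta'))=\phi(1)+\phi(\Theta')$, Lemma \ref{tv} gives $\liminf\mathcal R_m(\gamma)\ge2\mathcal Q(\varepsilon/2)$. Letting $\varepsilon\to0$, and noting that a constant detector has risk one, we arrive at the following theorem.

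\begin{thm}\label{lower}
In the model \eqref{model}--\eqref{class}, let $c_1,c_2\in(0,\infty)$ and $0<\gamma<\gamma_*$. Then $\liminf\mathcal R_m(\gamma)>0$. If, in addition, $K>1$ and $\rho>1$, then $\mathcal R_m(\gamma)\to1$.
\end{thm}

\section{Performance of the Loaded Largest Eigenvalue Test}
We now construct a detector that succeeds for every $\gamma>\gamma_*$. For $w=(w_0,w_1)\in[0,\infty)^2$, let
\[
H=w_0I+w_1\hS-\hR,\qquad
\hat\alpha=1+\frac1p\tr(\hR H^{-1}),\qquad
\hat\beta=1-\frac{w_1}{n}\tr(\hS H^{-1}).
\]
For positive $w_0,w_1$, the condition $H\succ0$ says that the leading eigenvalue of the loaded $F$-matrix $(\hS+(w_0/w_1)I)^{-1}\hR$ is less than $w_1$. Fix $\epsilon>0$. Call $w$ \emph{feasible} if its coordinates are multiples of $1/m$ in $[0,1/\epsilon]$ and $H\succeq\epsilon I$. The test statistic is
\begin{equation}\label{stat}
\hat t_\epsilon=\min_{w\ \rm feasible}\frac{w_0+w_1\max\{\hat\beta,0\}}{\hat\alpha},
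\end{equation}
with $\min\emptyset=\infty$. It is computable in polynomial time. For $w_1=0$, the ratio is the Stieltjes transform expression used to estimate a population spike \cite{BD}.

For the analysis, we whiten the data by $\Sigma^{-1/2}$. Then $\hR$ and $\hS$ become $XX^\dagger$ and $YY^\dagger$, and $H$ becomes $w_0T+w_1YY^\dagger-XX^\dagger$. Here
\[
K^{-1}I\preceq T=\Sigma^{-1}\preceq I,\qquad \rho^{-1}I\preceq S=\Sigma^{-1/2}\Sigma_s\Sigma^{-1/2}\preceq I.
\]
The columns of $X-\E X$ are $\CN_m(0,I/p)$, those of $Y$ are $\CN_m(0,S/n)$, and $\|\E X\|^2=\bar\gamma$. Whitening preserves $\hat\alpha$ and $\hat\beta$, and it changes a positive lower bound on $H$ by a factor of at most $K$. We use repeatedly that $\|X-\E X\|\le C$ and $\|Y\|\le C$ with probability tending to one.

\subsection{Detection Probability}
Assume $\bar\gamma\ge\gamma$, and let $u$ be a leading left singular vector of $\E X$. Put $f_1=X^\dagger u$ and $f_2=Y^\dagger u$. With probability tending to one,
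\begin{equation}\label{norms}
\|f_1\|^2\ge1+\gamma-o(1),\qquad\|f_2\|^2\le1+o(1).
\end{equation}
Let the columns of $V$ be an orthonormal basis of the orthogonal complement of $Su$, $Tu$, and the range of $\E X$. This subspace has codimension at most $k+2$. The matrices $X'=V^\dagger X$ and $Y'=V^\dagger Y$ are centered. They are independent of $(f_1,f_2)$, because $V^\dagger u=V^\dagger Su=0$. Put $H'=V^\dagger HV$, and note that $V^\dagger Hu=w_1Y'f_2-X'f_1$. For feasible $w$, taking a Schur complement gives
\begin{equation}\label{schur}
0\le w_0u^\dagger Tu+w_1\|f_2\|^2-\|f_1\|^2-(w_1Y'f_2-X'f_1)^\dagger H'^{-1}(w_1Y'f_2-X'f_1).
\end{equation}

Multiplying $X'$ and $Y'$ on the right by independent Haar unitaries changes neither their law nor $H'$. In the last term of \eqref{schur}, we may thus treat the directions of $f_1$ and $f_2$ as independent and uniform. On the event $\{H'\succeq(\epsilon/K)I,\ \|X'\|\le C,\ \|Y'\|\le C\}$, concentration on the sphere shows that this term equals
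\[
\|f_1\|^2\,\frac1p\tr(X'^\dagger H'^{-1}X')+\|f_2\|^2\,\frac{w_1^2}{n}\tr(Y'^\dagger H'^{-1}Y')
\]
up to an error of $m^{-1/4}(\|f_1\|^2+\|f_2\|^2)$. The exceptional probability is at most $Ce^{-c\sqrt m}$, which permits a union bound over the at most $Cm^2$ values of $w$.

For feasible $w$, the matrix $H^{-1}-VH'^{-1}V^\dagger$ has bounded norm and rank at most $k+2$. Also, $H\succ0$ forces $\|X\|\le C$. Removing the primes therefore changes the normalized traces by at most $C/m$, and \eqref{schur} becomes
\[
\|f_1\|^2\big(\hat\alpha-o(1)\big)\le w_0+\|f_2\|^2\big(w_1\hat\beta+o(1)\big).
\]
Here $1\le\hat\alpha\le C$ and $|\hat\beta|\le C$. In view of \eqref{norms}, we conclude that, for each fixed $\epsilon$ and uniformly over $\mathcal H_1$,
\begin{equation}\label{power}
\Pr\{\hat t_\epsilon\ge1+\gamma-o(1)\}\to1.
\end{equation}

\subsection{False Alarm Probability}
Under $\mathcal H_0$, we must exhibit one feasible $w$ whose ratio is at most slightly above $1+\gamma_*$. This $w$ may depend on $S$ and $T$. Fix $\eta\in(0,1/c_2)$ and put $d=1+\eta-b$. Constants in this subsection may depend on $\eta$, but not on $\epsilon$.

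\subsubsection{A deterministic estimate}
For $b'\ge0$ and $Q\succ0$, put $Z_1=aI/\sqrt p$ and $Z_2=b'S/\sqrt n$, and define
\begin{equation}\label{J}
J=\big[\tr(Z_iQZ_jQ)\big]_{i,j=1,2},\qquad\alpha=1+\frac ap\tr Q,\qquad\beta=1-\frac{b'}n\tr(SQ).
\end{equation}
We seek $b'\le\rho b$ such that $\|J\|\le1-c$ and $\beta\ge c$ whenever $Q\preceq Q_0=(dI+b'S)^{-1}$.

The matrix $J$ is positive semi-definite with nonnegative entries. Hence $\|J\|$ is the maximum of $\|Z^{1/2}QZ^{1/2}\|_F^2$ over $Z=e_1Z_1+e_2Z_2$ with $e_1,e_2\ge0$ and $e_1^2+e_2^2=1$. It follows that $\|J\|$ increases with $Q$, while $\beta$ decreases. So it suffices to treat $Q=Q_0$, which commutes with $S$. Since $Q_0$ will be bounded, we may replace $m/p$ and $m/n$ by $c_1$ and $c_2$ at a cost of $o(1)$. Write $\langle\cdot\rangle=m^{-1}\tr(\cdot)$ and $N=b'SQ_0=I-dQ_0$. Observe that
\begin{equation}\label{Q0}
b'=\rho b\quad\text{implies}\quad0\prec Q_0\preceq(1+\eta)^{-1}I.
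\end{equation}

If $d\le0$, take $b'=\rho b$. Then $N\preceq b(1+\eta)^{-1}I$. By \eqref{ab}, we get $\|J\|\le\tr J\le(1+\eta)^{-2}$ and $\beta\ge1-c_2b=1/\kappa$.

If $d>0$, then $\|Q_0\|\le1/d$ and $0\preceq N\preceq I$. Take the largest $b'\in[0,\rho b]$ for which $\langle N\rangle\le1/c_2-\eta/2$. This ensures $\beta\ge c_2\eta/2$. For real $t$ and $e=\big(d/(a\sqrt{c_1}),\,t/\sqrt{c_2}\big)^{T}$, we have
\[
e^{T}(I-J)e=\Delta-F(t),\qquad\Delta=\frac{d^2}{c_1a^2},\qquad F(t)=\big\langle(I-N+tN)^2\big\rangle-\frac{t^2}{c_2}.
\]
The quadratic $F$ has leading coefficient $\langle N^2\rangle-1/c_2\le-\eta/2$. Also, $F'(0)=2\langle N-N^2\rangle\ge0$ and $F'(1)=2(\langle N\rangle-1/c_2)<0$. Its maximum is therefore attained in $[0,1]$. By \eqref{ab} and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
(d+tb)^2\le\Delta+t^2/c_2.
\end{equation}
There are now two possibilities.
\begin{itemize}
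\item If $b'=\rho b$, then \eqref{Q0} gives $0\preceq I-N+tN\preceq(d+tb)(1+\eta)^{-1}I$ for $t\in[0,1]$. Hence $\max F\le\Delta/(1+\eta)^2$, by \eqref{CS}.
\item If $b'<\rho b$, then $F'(1)=-\eta$, and concavity gives $\max F\le1-1/c_2+\eta$. At $t=1$, \eqref{CS} reads $(1+\eta)^2\le\Delta+1/c_2$. Hence $\max F\le\Delta-\eta$.
\end{itemize}
In both cases, $\Delta-F(t)\ge c(1+t^2)$ for all real $t$, so that $I-J\succeq cI$. We have proved the following lemma.

\begin{lem}\label{stable}
There is $c>0$ with the following property. For all large $m$ and every $\rho^{-1}I\preceq S\preceq I$, some $b'\in[0,\rho b]$ satisfies $dI+b'S\succeq cI$, and gives $\|J\|\le1-c$ and $\beta\ge c$ for all $0\prec Q\preceq(dI+b'S)^{-1}$.
\end{lem}

\subsubsection{Existence of a feasible point}
We use two results of Bandeira, Boedihardjo, and van Handel \cite[Theorems 2.8 and 2.10]{BBvH}. Let $\mathcal B=B_0+\sum_ig_iB_i$, with deterministic Hermitian $m'\times m'$ matrices $B_i$ and independent real standard normals $g_i$. Let $\mathcal B_{\rm free}=B_0\otimes1+\sum_iB_i\otimes\mathsf s_i$, where $(\mathsf s_i)$ is a free semicircular family with trace $\varphi$. Put $\sigma^2=\|\sum_{i\ge1}B_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal B$. Then, for a universal $C$ and all $t>0$,
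\begin{gather}
\Pr\Big\{{\rm spec}(\mathcal B)\subseteq{\rm spec}(\mathcal B_{\rm free})+C\big(\sqrt{v\sigma}(\log m')^{3/4}+vt\big)[-1,1]\Big\}\ge1-e^{-t^2},\label{free1}\\
\big\|\E(\mathrm it-\mathcal B)^{-1}-({\rm id}\otimes\varphi)(\mathrm it-\mathcal B_{\rm free})^{-1}\big\|\le Cv^2\sigma^2t^{-5}.\label{free2}
\end{gather}

Take $b'$ from Lemma \ref{stable}. Put $\ell_0=K(a+d)>0$, and let $\ell\in[\ell_0,\ell_1]$, where $\ell_1$ is a large constant. Define
\[
Q=(\ell T-aI+b'S)^{-1}.
\]
Since $\ell T\succeq(a+d)I$, we have $0\prec Q\preceq Q_0$, and the lemma applies. With $\alpha,\beta$ from \eqref{J}, set $\omega_1=a/\alpha$ and $\omega_2=b'/\beta$. These are bounded Lipschitz functions of $\ell$, and $c\le\omega_1\le a$. Consider
\[
\mathcal B=\begin{pmatrix}\ell T&\sqrt{\omega_1}X&\sqrt{\omega_2}Y\\ \sqrt{\omega_1}X^\dagger&I_p&0\\ \sqrt{\omega_2}Y^\dagger&0&-I_n\end{pmatrix},\qquad
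H_\ell=\ell T-\omega_1XX^\dagger+\omega_2YY^\dagger.
\]
Here $\sigma\le C$ and $v\le Cm^{-1/2}$. When $\mathcal B$ is invertible, the diagonal blocks of its inverse are
\begin{equation}\label{blocks}
H_\ell^{-1},\qquad I_p+\omega_1X^\dagger H_\ell^{-1}X,\qquad-I_n+\omega_2Y^\dagger H_\ell^{-1}Y.
\end{equation}

On block diagonal matrices $D=\diag(D_0,D_1,D_2)$, the map $\mathcal E(D)=\sum_{i\ge1}B_iDB_i$ is
\[
\mathcal E(D)=\diag\Big(\frac{\omega_1\tr D_1}{p}I+\frac{\omega_2\tr D_2}{n}S,\ \frac{\omega_1\tr D_0}{p}I_p,\ \frac{\omega_2\tr(SD_0)}{n}I_n\Big).
\]
By \eqref{J}, the matrix $M=\diag(Q,\alpha I_p,-\beta I_n)$ solves $B_0=M^{-1}+\mathcal E(M)$.

Following an idea of Lehner \cite{lehner}, realize $\mathsf s_i=l_i+l_i^\dagger$ by creation operators on the full Fock space. Then $l_i^\dagger l_j=\delta_{ij}$, and $\varphi$ is the vacuum state. Put $\Lambda=\sum_iB_i\otimes l_i$, and identify $D$ with $D\otimes1$. Since $\Lambda^\dagger D\Lambda=\mathcal E(D)$, we obtain
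\begin{equation}\label{factor}
\mathcal B_{\rm free}=(1+\Lambda^\dagger M)\,M^{-1}(1+M\Lambda).
\end{equation}
Furthermore, $\|(M\Lambda)^j\|^2=\|\Phi^j(I)\|$, where $\Phi(D)=\mathcal E(MDM)$.

The bounded map $\Phi$ sends matrices of the form $\diag(D_0,0,0)$ to matrices of the form $\diag(0,t_1I_p,t_2I_n)$, and conversely. On the latter, in the coordinates $(\alpha\sqrt p\,t_1,\beta\sqrt n\,t_2)$, the map $\Phi^2$ is exactly multiplication by $J$. This change of coordinates has a bounded condition number. Lemma \ref{stable} therefore gives $\|\Phi^j(I)\|\le C(1-c)^{j/2}$.

Consequently, the Neumann series for $(1+M\Lambda)^{-1}$ converges. As each $l_i^\dagger$ annihilates the vacuum, \eqref{factor} yields
\begin{equation}\label{inverse}
\|\mathcal B_{\rm free}^{-1}\|\le C,\qquad({\rm id}\otimes\varphi)\,\mathcal B_{\rm free}^{-1}=({\rm id}\otimes\varphi)\big[(1+M\Lambda)^{-1}M(1+\Lambda^\dagger M)^{-1}\big]=M.
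\end{equation}

Apply \eqref{free1} with $t=m^{1/4}$. For each $\ell$, we get $\|H_\ell^{-1}\|\le\|\mathcal B^{-1}\|\le C$ with probability tending to one. This holds simultaneously on any fixed finite grid in $[\ell_0,\ell_1]$. Since $H_\ell$ is Lipschitz in $\ell$ when $\|X\|,\|Y\|\le C$, a fine enough grid shows that $H_\ell$ is invertible on the whole interval. For large $\ell_1$, we have $H_{\ell_1}\succeq(\ell_1/K-a\|X\|^2)I\succ0$. No eigenvalue crosses zero as $\ell$ decreases, and so $H_{\ell_0}\succeq cI$ with probability tending to one.

Finally, take $\ell=\ell_0$ and apply \eqref{free2} with $t=m^{-1/10}$. Replacing $\mathcal B^{-1}$ by $(\mathcal B-\mathrm it)^{-1}$ costs at most $Ct$ in norm, and the same is true for $\mathcal B_{\rm free}$. The normalized block traces of $(\mathcal B-\mathrm it)^{-1}$ are $Ct^{-2}m^{-1/2}$-Lipschitz in $(g_i)$, so they concentrate at their means. Hence \eqref{blocks} and \eqref{inverse} give, in probability,
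\[
1+\frac{\omega_1}p\tr(X^\dagger H_{\ell_0}^{-1}X)=\alpha+o(1),\qquad1-\frac{\omega_2}n\tr(Y^\dagger H_{\ell_0}^{-1}Y)=\beta+o(1).
\]
The left sides are $\hat\alpha$ and $\hat\beta$ at the bounded point $w=(\ell_0/\omega_1,\omega_2/\omega_1)$, where $H=H_{\ell_0}/\omega_1\succeq cI$. Rounding $w$ to multiples of $1/m$ has a negligible effect. The rounded point is feasible for all $\epsilon$ below a constant that depends on $\eta$. By \eqref{dual}, uniformly over $\mathcal H_0$ and with probability tending to one,
\begin{equation}\label{size}
\hat t_\epsilon\le\frac{\ell_0+b'}{a}+o(1)\le\frac{K(1+a-b+\eta)+\rho b}{a}+o(1)=1+\gamma_*+\frac{K\eta}a+o(1).
\end{equation}
Choosing $\eta$ small and combining \eqref{size} with \eqref{power}, we obtain the following theorem.

\begin{thm}\label{upper}
In the model \eqref{model}--\eqref{class}, let $c_1,c_2\in(0,\infty)$, $\gamma>\gamma_*$, and $t_{\rm th}\in(1+\gamma_*,1+\gamma)$. For every sufficiently small fixed $\epsilon>0$, the detector that declares a signal when $\hat t_\epsilon>t_{\rm th}$ satisfies
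\[
\sup_{\mathcal H_0}P_F\to0,\qquad\inf_{\mathcal H_1}P_D\to1.
\]
In particular, $\mathcal R_m(\gamma)\to0$. Together with Theorem \ref{lower}, this shows that \eqref{main} is the exact minimax threshold.
\end{thm}

\subsection{Comparison with the Leading Eigenvalue Test}
Let $c_1,c_2<1$, and consider the test of \cite{source}, which compares $\lambda_{\max}(\hS^{-1}\hR)$ with a non-random threshold.

First let $\rho=1$. At a given whitened signal, the law of this statistic does not depend on $\Sigma$. Its worst-case risk is thus the same for every $K$. Theorem \ref{lower}, applied with $K=K_*$, shows that this risk stays away from zero for all $\gamma<\gp$. On the other hand, $\gamma_*<\gp$ whenever $K<K_*$, because $\Psi$ is strictly increasing.

Now let $\rho>1$. With matched samples, the statistic converges in probability to $\mu=(1+\gp)^2$ under the null. Under a rank-one signal of SNR $\gamma>\gp$, it converges to
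\[
\nu(\gamma)=\frac{(1+\gamma)(\gamma+c_1)}{(1-c_2)\gamma-c_2};
\]
see \cite[Sec.~IV-B]{source} and \cite{DJO}. The null with $\Sigma_s=\Sigma/\rho$ therefore gives the limit $\rho\mu$, and the test fails whenever $\nu(\gamma)<\rho\mu$. The ratio $\nu(\gamma)/(1+\gamma)$ is strictly decreasing, and $\nu(\gp)=\mu$. So the test fails at $1+\gamma=\rho(1+\gp)\ge1+\gamma_*$, and by continuity slightly beyond. This gives the following corollary.

\begin{cor}
Let $c_1,c_2\in(0,1)$. If $\rho=1$ and $K\ge K_*$, then $\gamma_*=\gp$. In every other case, there is $\gamma>\gamma_*$ at which the leading eigenvalue test, with any sequence of non-random thresholds, has worst-case risk bounded away from zero, while the test of Theorem \ref{upper} has worst-case risk tending to zero.
\end{cor}

Table \ref{tab} evaluates these formulas at $c_1=0.25$ and $c_2=0.5$, the values used in \cite[Fig.~2]{source}, for which $K_*\approx3.26$. The signal with $\bar\gamma=5$ is reliably detected there. With $\rho=2$ and $K=8$, it lies below the wall. At $n=m$ and $\rho=1$, where \eqref{gp} is infinite, \eqref{main} gives the finite value $\gamma_*=K-1+\sqrt{c_1(2K-1)}$.

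\begin{table}[ht]
\centering
\caption{SNR thresholds (linear scale) for $c_1=0.25$ and $c_2=0.5$}
\label{tab}
\begin{tabular}{c|cccc|c}
&\multicolumn{4}{c|}{Minimax threshold $\gamma_*$}&Leading eigenvalue test\\
&$K=1$&$K=2$&$K=4$&$K=8$&fails below\\\hline
$\rho=1$&0.50&1.71&2.58&2.58&2.58\\
$\rho=2$&0.50&2.00&4.41&6.16&10.3
\end{tabular}
\end{table}

\section{Conclusion}
We have found the exact high dimensional minimax threshold for detecting a fixed rank signal of unknown waveform in complex Gaussian noise with bounded coloring and bounded mismatch. A scan over diagonally loaded $F$-matrices attains it, including when the samples are fewer than the dimension. When both kinds of uncertainty are present, no detector has any asymptotic worst-case advantage over guessing below the threshold. We have not treated the boundary $\gamma=\gamma_*$, the exact minimax ROC below the threshold when $K=1$ or $\rho=1$, or the case of an unknown noise floor.

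\end{document}
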